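# Proper and Doubly Robust Estimation of Model Performance under Covariate Shift

Claude

*Autonomous unpublished manuscript*

## Abstract

The Brier score and the mean squared error are proper: no prediction model has smaller expected loss than the true regression. We ask whether this property can survive doubly robust transport to a target population in which outcomes are not observed. The usual doubly robust estimator loses it when both nuisance models are wrong. For squared error with bounded outcomes, bounded weights, and nuisance models that are fitted on separate data and shared by all candidates, we construct an estimator that is strictly proper for every test sample of size at least six, under arbitrary misspecification. When the true density ratio is bounded, the estimator is also doubly robust, and it is efficient under the usual product-rate conditions. For binary outcomes, we then determine the order of the smallest worst-case bias that a polynomially bounded proper estimator can have when one nuisance model is correct. With $n$ source observations, it is $1/(n\log n)$ for the Brier loss, but it does not tend to zero for the absolute or misclassification loss. For the absolute loss, allowing properness to fail by $\eta\le 1/n$ gives the order $\min\{1,\sqrt{\log(1/\eta)/n}\}$.

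## 1 Introduction

Estimates of model performance are used both to report how well a model predicts and to choose among models. The second use is the reason for preferring proper losses, whose expectation is minimized by the correct predictions [2]. Under covariate shift, outcomes are observed in a source population, whereas performance matters in a target population with a different covariate distribution. The average test loss is then replaced by a transported estimate, and it is this estimate that ranks the models.

Morrison et al. [1] studied three such estimators of the target population risk. The weighting estimator [3, 4] needs a correct model for the density ratio. The conditional loss estimator needs a correct outcome model. Their doubly robust estimator needs only one of the two, and it has been extended to counterfactual prediction [5] and selectively observed outcomes [6]. The weighting estimator, however, has a protection that the other two lack: with any positive weights, its expectation is minimized by the true regression. When both nuisance models are wrong, the doubly robust estimator can prefer a wrong model to the true one, no matter how large the samples are. The closest guarantees that we know concern minimizers of the doubly robust risk [7, 8]. For example, Theorem 4.1 of Lee and Ma [8] bounds their excess risk by sampling error plus the product of the nuisance errors, a term that does not vanish in this situation.

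In this paper, we ask whether one estimator can have both protections. For squared error, including the Brier loss, it can. A second-order correction makes the estimator of [1] exactly proper in finite samples and, for bounded outcomes and density ratios, preserves double robustness and efficiency (Section 3). For binary outcomes, we then find the order of the bias that properness requires (Section 4). This bias is negligible for the Brier loss and bounded away from zero for the absolute loss. We also show that properness cannot be strengthened to correct ranking of all pairs of models in which one dominates the other.

To our knowledge, the compatibility of properness and double robustness has not been studied. Failures of properness are known for scores adjusted for censoring [9], and exact finite-sample truthfulness has been obtained for calibration measures [10]. Several of our tools come from elsewhere. Estimated multipliers of an augmentation term are used for variance reduction [11, 12], and products of independent statistics are used to obtain exact truthfulness in peer prediction [13]. Our minimax arguments adapt polynomial approximation [14], analytic extrapolation [15], and mixtures over fine partitions [16, 17].

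## 2 Properness of estimators of the target population risk

### 2.1 Setup and targets of inference

Let $Y\in[0,1]$ be an outcome and $X$ a covariate vector. We observe an i.i.d. test sample of size $n$ from the source law $P$ of $(X,Y)$, and an independent i.i.d. sample of size $n_0$ from the target covariate law $Q$. We write $Pf,Qf$ for expectations and $\mathbb Pf,\mathbb Qf$ for sample averages.

**Identifiability conditions:** As in [1], we assume the following.

- **A1.** The law of $Y$ given $X$ is the same in the two populations.
- **A2.** $Q$ has a density $w$ with respect to the source covariate law.

A model is any measurable function $g(X)\in[0,1]$ chosen independently of the two samples. It may use only some of the covariates. For a loss $L$ with values in $[0,1]$, let
$$L_g=L(Y,g(X)),\qquad h_g(X)=\mathrm E[L_g\mid X],\qquad \psi(g)=Qh_g .$$
Thus $\psi(g)$ is the target population risk. A *Bayes model* $g^*$ minimizes the conditional loss at $P$-almost every $X$. For squared error, $h_g=v+(g-m)^2$, where $m$ and $v$ are the conditional mean and variance of $Y$ given $X$, so the Bayes model is $m$.

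**Nuisance models:** We are given an estimated density ratio $\hat w$ and an estimated conditional law of $Y$. Both are fitted on separate data, are treated as fixed, and are the same for all candidates $g$. Let $\hat h_g$ be the conditional loss under the estimated law. For squared error, $\hat h_g=\hat v+(g-\hat m)^2$. For binary outcomes, $\hat v=\hat m(1-\hat m)$, so one regression suffices, as in the simulations of [1]. We assume throughout that

- **B1.** $M^{-1}\le\hat w<M$ for a known constant $M\ge2$.

This can be enforced by truncation. The notation $\lesssim$ and $\asymp$ hides positive constants that depend only on $M$.

The weighting, conditional loss and doubly robust estimators are
$$\hat\psi_{IW}(g)=\mathbb P[\hat wL_g],\qquad \hat\psi_{CL}(g)=\mathbb Q\hat h_g,\qquad \hat\psi_{DR}(g)=\mathbb Q\hat h_g+\mathbb P[\hat w(L_g-\hat h_g)].$$
The formulas in [1] correspond to $\hat w=(n/n_0)(1-\hat p)/\hat p$, where $\hat p$ estimates the probability of belonging to the source sample. Double robustness follows from the identity
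$$\mathrm E\hat\psi_{DR}(g)-\psi(g)=P[(w-\hat w)(\hat h_g-h_g)].\tag{1}$$

**Definition.** An estimator $T$ assigns a number $T(g)$ to each model, using the samples and the nuisance models. It is *$\eta$-proper* if
$$\mathrm E\,T(g^*)\le \mathrm E\,T(g)+\eta$$
for every pair of populations satisfying A1 and A2, every Bayes model $g^*$, and every model $g$. It is *proper* if this holds with $\eta=0$. Neither nuisance model is assumed to be correct.

### 2.2 The doubly robust estimator is not proper

The weighting estimator is proper because its expectation is $P[\hat wh_g]$. For squared error, the conditional loss estimator is minimized by $\hat m$, whatever the true regression is. The doubly robust estimator behaves as follows.

**Proposition 1.** *For squared error,*
$$\mathrm E\hat\psi_{DR}(g)-\mathrm E\hat\psi_{DR}(m)=P\big[w(g-m)^2+2(w-\hat w)(m-\hat m)(g-m)\big].$$
*If $0<m<1$, then $m$ minimizes $\mathrm E\hat\psi_{DR}$ if and only if $(w-\hat w)(m-\hat m)=0$ almost surely.*

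For example, take a binary outcome and two strata with $m=(0.2,0.8)$, source probabilities $(0.5,0.5)$ and target probabilities $(0.9,0.1)$. Suppose both nuisance models omit the stratum, so that $\hat m=1/2$ and $\hat w=1$. Table 1 compares $m$ with the incorrect model $g=(1/3,1)$. The doubly robust estimator reports a large improvement for a model that is worse in both strata.

**Table 1.** True Brier risks and large-sample limits of the estimators. The estimator $\hat\psi_{PR}$ is defined in Section 3.

| Model | $\psi$ | $\hat\psi_{IW}$ | $\hat\psi_{CL}$ | $\hat\psi_{DR}$ | $\hat\psi_{PR}$ |
|---|---|---|---|---|---|
| True regression $m$ | 0.160 | 0.160 | 0.340 | 0.160 | 0.160 |
| Incorrect model $g$ | 0.180 | 0.189 | 0.300 | 0.100 | 0.182 |

## 3 Proper estimation of the target population risk

### 3.1 A proper doubly robust estimator

In this section the loss is squared error. Fix $g$, and write $u=g-\hat m$ and $\mu f=P[\hat wf]$. Define
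$$A=Qu^2,\qquad C=\mu u^2,\qquad V=\mu[u(g-Y)],\qquad R=\mu(g-m)^2 .$$
Up to a term that does not depend on $g$, the expectation of $\hat\psi_{DR}(g)$ is $R+(A-C)$. The imbalance $A-C$ involves no outcomes. It rewards a model for departing from $\hat m$ wherever the weights are too large.

We multiply the imbalance by a factor close to $(V/C)^2$. This factor is one when $\hat m=m$, and it is irrelevant when $\hat w=w$, so double robustness is retained. It is zero when $g=m$. Finally, since $V=\mu[u(g-m)]$, the Cauchy–Schwarz inequality gives
$$V^2\le CR.\tag{2}$$
Hence the reward that remains, at most $(V/C)^2C$, never exceeds the penalty $R$.

To make this argument exact in finite samples, take six disjoint subsets of the source test sample, each of size $k=\lfloor n/6\rfloor$, with averages $\mathbb P_1,\dots,\mathbb P_6$. Let
$$\hat V_j=\mathbb P_j[\hat wu(g-Y)]\quad(j=1,2),\qquad \hat\theta_j=\frac{k+1}{M+k\,\mathbb P_j[\hat wu^2]}\quad(j=3,4),$$
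$$\hat C=\mathbb P_5[\hat wu^2],\qquad \hat U=\mathbb P_5[\hat wu(Y-\hat m)],\qquad \hat\chi=\min\{1,\hat C^2/\hat U^2\},$$
with $\hat\chi=1$ if $\hat U=0$. The proposed estimator is
$$\hat\psi_{PR}(g)=\hat\psi_{DR}(g)-(1-\hat\kappa)\hat\Delta,\qquad 
\hat\kappa=\hat V_1\hat V_2\hat\theta_3\hat\theta_4\hat\chi,\qquad \hat\Delta=\mathbb Qu^2-\mathbb P_6[\hat wu^2].\tag{3}$$
The product $\hat V_1\hat V_2$ is unbiased for $V^2$, and each $\hat\theta_j$ underestimates $1/C$ on average. The factor $\hat\chi$ limits the correction when $g$ is much closer to $\hat m$ than $m$ is. No further regression is fitted, and the leading term $\hat\psi_{DR}$ uses the whole test sample.

**Theorem 1.** *Suppose that A1, A2 and B1 hold and $n\ge6$. The nuisance models may be arbitrarily misspecified.*

1. *(Strict properness) $\mathrm E\hat\psi_{PR}(g)>\mathrm E\hat\psi_{PR}(m)$ unless $g=m$ $P$-almost surely. This also holds conditionally on the target sample.*
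2. *(Comparison of imperfect models) If $a_-\le w/\hat w\le a_+$ with $0<a_-\le1\le a_+$, then for every $g$,*
$$\frac{a_-}{a_+}\{\psi(g)-\psi(m)\}\le \mathrm E\hat\psi_{PR}(g)-\mathrm E\hat\psi_{PR}(m)\le\frac{a_+}{a_-}\{\psi(g)-\psi(m)\}.$$

Part 2 is useful when no candidate is correct, for instance because each omits some covariates. In any finite list, the model with the smallest expected estimate has excess risk at most $(a_+/a_-)^2$ times the smallest excess risk in the list. There is no additive term, and the quality of the outcome model plays no role. Table 1 shows that $\hat\psi_{DR}$ has no such guarantee with any finite factor. Both parts of the theorem are preserved by averaging over sample splits and by cross-fitting.

### 3.2 Asymptotic properties of the estimator

For accuracy, we strengthen positivity to

- **B2.** $w\le M$.

Let $\|\cdot\|$ be the $L_2(P)$ norm, and define
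$$\epsilon=\|\hat m-m\|+\|\hat v-v\|,\qquad \delta=\|\hat w-w\|,\qquad \nu=n^{-1/2}+n_0^{-1/2}.$$

**Theorem 2.** *Under A1, A2, B1 and B2, for every $n\ge6$ and every model $g$:*

1. *(Bias)* $\ |\mathrm E\hat\psi_{PR}(g)-\psi(g)|\lesssim\epsilon\delta+\min\{\delta/\sqrt n,\ 1/n\}$.
2. *(Representation)*
$$\hat\psi_{PR}(g)-\psi(g)=(\mathbb Q-Q)h_g+\mathbb P[w(L_g-h_g)]+Re,\qquad \mathrm E|Re|\lesssim(\epsilon+\nu)(\delta+\nu).$$

The estimator is therefore consistent if either nuisance model is consistent, and its error is of order $\nu$ if either is exactly correct. If both are consistent and $\epsilon\delta=o_P(\nu)$, then $Re=o_P(\nu)$. The leading term is the two-sample form of the efficient influence function in [1]. Thus $\hat\psi_{PR}$ is efficient under these conditions, and the usual Wald intervals remain valid. The bounds are uniform in $g$, including models that approach $\hat m$, for which $C$ tends to zero.

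### 3.3 Accounting for a complex survey design

In the application in [1], the target sample is a weighted multistage survey. Part 1 of Theorem 1 uses the target sample only through the fact that $\mathbb Qu^2\ge0$. It therefore holds when $\mathbb Q$ is any average with nonnegative survey weights, under any design, even if the survey weights are wrong. It also allows $\hat w$ to be fitted to the same target sample. The requirement is that the source test sample be i.i.d. and independent of the target sample, the nuisance models and $g$. Part 2 of Theorem 1 and Theorem 2 are stated only for i.i.d. target samples.

## 4 The bias required by properness

### 4.1 Approximate properness for other losses

A simpler correction gives approximate properness for any loss with values in $[0,1]$. Suppose that a model $\hat g$ minimizes the estimated conditional loss at every $X$, and let $r=\hat h_g-\hat h_{\hat g}\in[0,1]$. Take two disjoint source subsets of size $k=\lfloor n/2\rfloor$. For $0<\eta<1$, put $t=M\sqrt{2\log\{4(M+1)/\eta\}/k}$ and
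$$\hat\psi_\eta(g)=\hat\psi_{DR}(g)-(1-\hat\kappa_\eta)\{\mathbb Qr-\mathbb P_2[\hat wr]\},\qquad 
\hat\kappa_\eta=\min\Big\{1,\frac{(\mathbb P_1[\hat w(L_g-L_{\hat g})]-t)_+}{\mathbb P_1[\hat wr]+t}\Big\}.$$

**Theorem 3.** *Under B1 and for $n\ge2$, $\hat\psi_\eta$ is $\eta$-proper. Under A1, A2, B1 and B2, it also satisfies*
$$|\mathrm E\hat\psi_\eta(g)-\psi(g)|\lesssim\|\hat w-w\|_\infty\big(\|\hat h_g-h_g\|+\|\hat h_{\hat g}-h_{\hat g}\|+t+\eta\big).$$

With a correct outcome model, this bound is much larger than the bound in Theorem 2, and it deteriorates as $\eta\to0$. We next show that the difference is unavoidable.

### 4.2 Matching lower bounds

Let $Y$ be binary and $X\in[0,1]$. For given nuisance models, define
$$b(T)=\sup|\mathrm E\,T(g)-\psi(g)|,$$
where the supremum is over all models $g$ and all populations satisfying A1, A2 and B2 in which $w=\hat w$ or $m=\hat m$. By (1), $b(\hat\psi_{DR})=0$. The bias required by $\eta$-properness is
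$$\mathcal B(n,\eta)=\sup_{\hat w,\hat m}\ \inf_T\ b(T).$$
Here $\hat w$ satisfies B1, and the infimum is over all $\eta$-proper estimators with $|T(g)|\le n^3$. This bound is a mild restriction, since the risk lies in $[0,1]$.

**Theorem 4.** *For all $n$ larger than a constant depending on $M$, and all $n_0\ge1$:*

1. *For the Brier loss,* $\ \mathcal B(n,0)\asymp\dfrac1{n\log n}$.
2. *For the absolute loss and $0\le\eta\le1/n$,*
$$\mathcal B(n,\eta)\asymp\min\Big\{1,\sqrt{\frac{\log(1/\eta)}n}\Big\},$$
*where the right side is $1$ at $\eta=0$.*

By part 1, the $1/n$ term in Theorem 2 can be reduced by a logarithmic factor and no more. The estimator that gains this factor serves to identify the order, and we do not claim that it is efficient. The lower bound in part 1 uses properness under arbitrarily weak overlap, which Theorem 1 provides. Part 2 shows that the dependence on $n$ and $\eta$ in Theorem 3 cannot be improved for general losses. Its lower bound uses only populations with $1/2\le w\le3/2$ and models with values in $\{0,1\}$, so it also applies to the misclassification rate.

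The last result holds at every sample size.

**Theorem 5.** *Let $\hat w=1$, $\hat m=3/4$ and $n,n_0\ge1$. Let $T$ be bounded uniformly over models and data, with $b(T)<1/16$ for the loss in question.*

1. *For the absolute loss, $T$ is not proper.*
2. *For the Brier loss, there are populations with $1/2\le w\le3/2$ and models $g,g'$ such that $h_{g'}<h_g$ wherever the two models differ, and yet $\mathrm E\,T(g')>\mathrm E\,T(g)$.*

The weighting estimator never makes the error in part 2. A doubly robust estimator of the Brier risk can thus share its property of ranking the true regression first. It cannot share the stronger property of respecting every dominance relation between models.

## 5 Discussion

Double robustness protects the reported value of a risk when one nuisance model is wrong. Properness protects the comparison with the true regression when both are wrong. For the mean squared error and the Brier score, the two can be combined without first-order loss of efficiency. For the misclassification rate, they are compatible only approximately. The reason is that a classification is optimal over a whole interval of outcome probabilities. A finite-sample expectation is a polynomial in those probabilities, so equalities that properness imposes on the interval extend beyond it.

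Our guarantees concern the expected estimate for each model. They do not control overfitting when the estimate is minimized over a large class. Theorem 5 and the lower bound in part 2 of Theorem 4 allow arbitrarily irregular models and populations, and may change under smoothness restrictions. We have not settled exact properness for other strictly proper losses, such as the logarithmic loss, and we have not studied the finite-sample variability of (3) by simulation.

## References

1. S. Morrison, C. Gatsonis, I. J. Dahabreh, B. Li, and J. A. Steingrimsson. Robust estimation of loss-based measures of model performance under covariate shift. arXiv:2210.01980, 2022.
2. T. Gneiting and A. E. Raftery. Strictly proper scoring rules, prediction, and estimation. *J. Amer. Statist. Assoc.*, 102, 2007.
3. H. Shimodaira. Improving predictive inference under covariate shift by weighting the log-likelihood function. *J. Statist. Plann. Inference*, 90, 2000.
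4. M. Sugiyama, M. Krauledat, and K.-R. Müller. Covariate shift adaptation by importance weighted cross validation. *J. Mach. Learn. Res.*, 8, 2007.
5. C. B. Boyer, I. J. Dahabreh, and J. A. Steingrimsson. Estimating and evaluating counterfactual prediction models. arXiv:2308.13026, 2023.
6. A. Ulichney and A. Coston. Beyond the training distribution: evaluating predictions under distribution shift and selection bias. arXiv:2606.14506, 2026.
7. M. Kato, K. Matsui, and R. Inokuchi. Double debiased covariate shift adaptation robust to density-ratio estimation. arXiv preprint, 2023.
8. J. Lee and C. Ma. Learning bounds for doubly-robust covariate shift adaptation. arXiv:2511.11003, 2025.
9. D. Rindt, R. Hu, D. Steinsaltz, and D. Sejdinovic. Survival regression with proper scoring rules and monotonic neural networks. *AISTATS*, 2022.
10. J. Hartline, L. Hu, and Y. Wu. A perfectly truthful calibration measure. arXiv:2508.13100, 2025.
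11. Z. Tan. A distributional approach for causal inference using propensity scores. *J. Amer. Statist. Assoc.*, 101, 2006.
12. A. N. Angelopoulos, J. C. Duchi, and T. Zrnic. PPI++: efficient prediction-powered inference. arXiv preprint, 2023.
13. Y. Kong. Dominantly truthful multi-task peer prediction with a constant number of tasks. *SODA*, 2020.
14. Y. Wu and P. Yang. Chebyshev polynomials, moment matching, and optimal estimation of the unseen. *Ann. Statist.*, 47, 2019.
15. Y. Polyanskiy, A. T. Suresh, and Y. Wu. Sample complexity of population recovery. *COLT*, 2017.
16. J. M. Robins and Y. Ritov. Toward a curse of dimensionality appropriate (CODA) asymptotic theory for semi-parametric models. *Stat. Med.*, 16, 1997.
17. S. Balakrishnan, E. H. Kennedy, and L. Wasserman. The fundamental limits of structure-agnostic functional estimation. arXiv:2305.04116, 2023.

## Appendix A Proofs of key results

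### A.1 Proof of Proposition 1

We have
$$\hat h_g-h_g=\hat v-v+(m-\hat m)^2+2(m-\hat m)(g-m).$$
Substituting in (1) and using $\psi(g)-\psi(m)=P[w(g-m)^2]$ gives the identity. At each $X$, its integrand is a quadratic in $g-m$ with no constant term, and $g-m$ can take either sign. The integrand is nonnegative for all $g$ exactly when its linear coefficient is zero. ∎

### A.2 Proof of Theorem 1

Let $\theta=\mathrm E\hat\theta_3$, $\chi=\mathrm E\hat\chi\in[0,1]$ and $\kappa=\mathrm E\hat\kappa$.

**Lemma 1.** *If $C>0$, then $1-M/(kC)\le\theta C<1$ and $\theta\le k$.*

*Proof.* Let $Z_1,\dots,Z_{k+1}$ be independent copies of $\hat wu^2\in[0,M)$, and let $S=Z_1+\dots+Z_k$. With the convention $0/0=0$,
$$\theta C=(k+1)\,\mathrm E\frac{Z_{k+1}}{M+S}<(k+1)\,\mathrm E\frac{Z_{k+1}}{Z_{k+1}+S}\le1,$$
where the last step uses exchangeability. Jensen's inequality gives $\theta C\ge kC/(M+kC)\ge1-M/(kC)$. Finally, $\hat\theta_3\le(k+1)/M\le k$. ∎

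The six subsets are independent, so $\kappa=\chi\theta^2V^2\ge0$. By (2),
$$0\le\kappa C\le(\theta C)^2R.\tag{4}$$
Let $\mathrm E_1$ denote expectation given the target sample. Since $\hat\kappa$ is independent of the sixth subset and of the target sample,
$$\mathrm E_1\hat\psi_{PR}(g)=\mu L_g+(\mathbb Q-\mu)\hat v+\kappa(\mathbb Qu^2-C).$$
For the model $m$ we have $V=0$, and hence $\kappa=0$. Also $\mu L_g-\mu L_m=R$. Therefore
$$\mathrm E_1\hat\psi_{PR}(g)-\mathrm E_1\hat\psi_{PR}(m)=(R-\kappa C)+\kappa\,\mathbb Qu^2\ge\{1-(\theta C)^2\}R.\tag{5}$$
Lemma 1 gives $\theta C<1$, which is trivial if $C=0$. This proves part 1.

For part 2, the unconditional difference is $(R-\kappa C)+\kappa A$. Here $R-\kappa C\ge0$ and $a_-C\le A\le a_+C$, so the difference lies in $[a_-R,a_+R]$. The excess risk $Q(g-m)^2$ lies in the same interval, and the claim follows. ∎

### A.3 Proof of Theorem 2

**The uncorrected estimator.** Since $\|\hat h_g-h_g\|\le2\epsilon$, the bias (1) is at most $2\epsilon\delta$ in absolute value. Subtracting the leading term in part 2 from $\hat\psi_{DR}(g)-\psi(g)$ leaves
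$$\mathbb Q(\hat h_g-h_g)+\mathbb P\big[(\hat w-w)(L_g-h_g)-\hat w(\hat h_g-h_g)\big].$$
This has mean (1) and standard deviation $\lesssim\nu(\epsilon+\delta)$. It remains to bound the correction $(1-\hat\kappa)\hat\Delta$. If $C=0$, then $\hat\Delta=0$ almost surely, so assume $C>0$.

**The imbalance.** B1 and B2 give $Pu^2\le MC$ and $A\le M^2C$. Using $|u|\le1$ and $A-C=P[(w-\hat w)u^2]$, we obtain
$$|\mathrm E\hat\Delta|\lesssim\min\{\delta\sqrt C,\ C\},\qquad \mathrm E|\hat\Delta|\lesssim\sqrt C(\delta+\nu).\tag{6}$$

**The multiplier is bounded in mean.** Let $U=\mathrm E\hat U=\mu[u(m-\hat m)]=C-V$, and put
$$\lambda=|U|/C\le\epsilon\sqrt{M/C},\qquad \sigma=(kC)^{-1/2}.$$
The summands of $\hat V_j$, $\hat U$ and $\hat C$ are bounded in absolute value by $\hat w|u|$. Each of these averages therefore has variance at most $MC/k=M\sigma^2C^2$. If $U\ne0$, then
$$\hat\chi\le I(|\hat U-U|>|U|/2)+4\hat C^2/U^2.$$
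Chebyshev's inequality gives $\chi\lambda^2\le4+8M\sigma^2$, which also holds when $U=0$. By Lemma 1, $\theta C\le\min\{1,\sigma^{-2}\}$. Hence
$$\mathrm E|\hat\kappa|\le\chi(\theta C)^2(1+\lambda+\sqrt M\sigma)^2\lesssim\min\{1,\sigma^{-4}\}(1+\sigma^2)\lesssim1.\tag{7}$$

**The multiplier is close to one.** We claim that
$$|1-\kappa|\lesssim\lambda+\min\{\sigma,\sigma^2\},\qquad \mathrm E|1-\hat\kappa|\lesssim\lambda+\sigma.\tag{8}$$
If $\lambda>1/2$ or $\sigma>1$, this follows from (7). Suppose that $\lambda\le1/2$ and $\sigma\le1$. The event $\hat\chi<1$ implies $|\hat U-U|+|\hat C-C|>C/2$, so $1-\chi\le16M\sigma^2$. Lemma 1 gives $0\le1-\theta C\le M\sigma^2$. The first bound in (8) now follows from $\kappa=\chi(\theta C)^2(1-U/C)^2$.

For the second bound, write $\hat\kappa$ as the product of the five independent factors $\hat V_1/C$, $\hat V_2/C$, $C\hat\theta_3$, $C\hat\theta_4$ and $\hat\chi$. We have $\mathrm E|1-\hat V_j/C|\le\lambda+\sqrt M\sigma$ and $\mathrm E|1-\hat\chi|\le16M\sigma^2$. With $S$ as in Lemma 1,
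$$(1-C\hat\theta_3)_+=\frac{\{M+S-(k+1)C\}_+}{M+S}\le\frac{M+|S-kC|}{kC}.$$
Because $\theta C\le1$, it follows that $\mathrm E|1-C\hat\theta_3|\le2\,\mathrm E(1-C\hat\theta_3)_+\lesssim\sigma$. Expanding the product around one and using independence proves (8).

Finally, $\hat\kappa$ and $\hat\Delta$ are independent. Multiplying (6) and (8) gives
$$|\mathrm E[(1-\hat\kappa)\hat\Delta]|\lesssim\epsilon\delta+\min\{\delta/\sqrt k,\ 1/k\},\qquad 
\mathrm E|(1-\hat\kappa)\hat\Delta|\lesssim(\epsilon+k^{-1/2})(\delta+\nu).$$
Since $k\asymp n$, both parts follow. ∎

### A.4 Proof of Theorem 3

In this proof, let $A=Qr\in[0,1]$, $C=\mu r\in[0,M]$, $G(g)=\mu(L_g-L_{\hat g})$ and $\kappa=\mathrm E\hat\kappa_\eta$. By independence,
$$\mathrm E\hat\psi_\eta(g)=\gamma+G(g)+\kappa(A-C),$$
where $\gamma=\mu L_{\hat g}+(Q-\mu)\hat h_{\hat g}$ does not depend on $g$. By Hoeffding's inequality, both averages in $\hat\kappa_\eta$ are within $t$ of their means except with probability at most $\eta'=\eta/(M+1)$. When they are,
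$$\hat\kappa_\eta C\le G(g)_+,\qquad (1-\hat\kappa_\eta)C\le|G(g)-C|+4t,\qquad \hat\kappa_\eta=0\ \text{ if }G(g)\le0.$$
The middle inequality uses $\hat\kappa_\eta\ge\min\{1,(G(g)-2t)/(C+2t)\}$.

A Bayes model satisfies $G(g^*)\le\min\{G(g),0\}$ for every $g$. Hence
$$\mathrm E\hat\psi_\eta(g^*)\le\gamma+G(g^*)+\eta',\qquad \mathrm E\hat\psi_\eta(g)\ge\gamma+\min\{G(g),0\}-M\eta',$$
which proves $\eta$-properness.

Next, $|A-C|\le M\|\hat w-w\|_\infty C$. The expected correction therefore satisfies
$$(1-\kappa)|A-C|\le M\|\hat w-w\|_\infty\{|G(g)-C|+4t+\eta\}.$$
The bias bound follows from (1) and $G(g)-C=\mu(h_g-\hat h_g)-\mu(h_{\hat g}-\hat h_{\hat g})$. ∎

### A.5 Upper bounds in Theorem 4

**Absolute loss.** Apply Theorem 3 with $\hat g=I(\hat m\ge1/2)$. The estimator is bounded by $1+2M$, and $b(\hat\psi_\eta)\lesssim\sqrt{\log(1/\eta)/n}$ for $0<\eta\le1/n$. The constant estimator $1/2$ is proper and gives the bound $1$.

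**Brier loss.** We use (3) with $\hat\chi=1$ and a more accurate estimator of $1/C$. Let $k=\lfloor n/6\rfloor$, $k'=\lfloor k/2\rfloor$ and $d=\lfloor(\log k)/24\rfloor$, with $n$ large enough that $d\ge1$.

The Laguerre polynomial $\Lambda(y)=\sum_{j=0}^d\binom dj(-y)^j/j!$ satisfies $y\Lambda''+(1-y)\Lambda'+d\Lambda=0$. Put $\varphi=-\Lambda'/d$, so that $\varphi(0)=1$. The function $W=\Lambda^2+y(\Lambda')^2/d$ has $W(0)=1$ and $W'=(2y-1)(\Lambda')^2/d\le2W$. Hence $W\le e^{2y}$ for $y\ge0$. It follows that $y\varphi^2\le e^{2y}/d$, and that $(ye^{-y}\varphi)'=e^{-y}\Lambda$ lies in $[-1,1]$, which gives $|\varphi|\le e^y$. Therefore the polynomial $\rho(x)=(1-x)^{k'}\varphi(k'x/2)^2$ satisfies
$$0\le\rho(x)\le1,\qquad x\rho(x)\le\frac2{dk'}\qquad(0\le x\le1).\tag{9}$$

Set $x=C/M$ and write $\varphi(y)^2=\sum_ja_jy^j$. Then
$$\frac{1-\rho(x)}x=\sum_{i=0}^{k'-1}(1-x)^i-\sum_{j\ge1}a_j(k'/2)^jx^{j-1}(1-x)^{k'}.\tag{10}$$
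For each of the $k$ observations in a subset, draw a Bernoulli variable with success probability $\hat wu^2/M$. These variables are i.i.d. with mean $x$; let $J$ be their sum. The first sum in (10) has an unbiased estimator with values in $[0,k']$. Writing $(a)_i$ for a falling factorial, an unbiased estimator of $x^i(1-x)^{k'}$ is
$$\frac{(k-J)_{k'}}{(k)_{k'}}\cdot\frac{(J)_i}{(k-k')_i}\in\big[0,\ e^{-J/3}(J/k')^i\big].$$
The coefficients of $\varphi$ alternate in sign, and for $\tau\ge0$,
$$\varphi(-\tau)\le\sum_j\frac{(d\tau)^j}{(j!)^2}\le e^{2\sqrt{d\tau}}.$$
Take $\tau=1+J/2$ and use $4\sqrt{d\tau}\le2\tau/3+6d$. The resulting estimator of the second sum in (10) is bounded in absolute value by
$$(k'/2)\,e^{-J/3}\varphi(-\tau)^2\le k'e^{6d}.$$

Dividing the estimator of (10) by $M$ and averaging out the Bernoulli draws gives a statistic $\hat\theta$ with $|\hat\theta|\le k^{5/4}/M$ and $C\,\mathrm E\hat\theta=1-\rho(x)\in[0,1]$. Use it on subsets 3 and 4. Inequalities (4) and (5) still hold, so the estimator is proper. Since $|\hat\kappa|\le k^{5/2}$, it is bounded by $n^3$ for large $n$.

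If $w=\hat w$, then $A=C$ and the estimator is unbiased. If $m=\hat m$, then $V=C$ and $\kappa=\{1-\rho(x)\}^2$. By (9), the absolute bias is
$$(1-\kappa)|A-C|\le2M^3x\rho(x)\lesssim\frac1{n\log n}.\qquad∎$$

### A.6 Lower bound for the Brier loss

**Lemma 2.** *Let $F$ be a polynomial with $|F|\le\beta$ on $[x_0-\ell,x_0+\ell]$ and $|F|\le K$ on the complex disc $|z-x_0|\le2\ell$, where $0<\beta\le K$. At a real point at distance $s\le\ell/2$ from the interval,*
$$|F|\le\beta\,(K/\beta)^{\sqrt{2s/\ell}}.$$

*Proof.* The function $\zeta\mapsto F(x_0+\ell(\zeta+\zeta^{-1})/2)$ is analytic for $\zeta\neq0$. It is bounded by $\beta$ on $|\zeta|=1$ and, since $\cosh1<2$, by $K$ on $|\zeta|=e$. Hadamard's three-circles theorem bounds it by $\beta^{1-\alpha}K^\alpha$ on $|\zeta|=e^\alpha$ for $0\le\alpha\le1$. The point in question corresponds to $\cosh\alpha=1+s/\ell$, so $\alpha\le\sqrt{2s/\ell}\le1$. ∎

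Take $\hat w=1$ and $\hat m=1/2$. Let $T$ be proper with $|T|\le n^3$. We may assume that $b=b(T)\le1$. Let $X\in\{0,1\}$, with
$$P(X=1)=p,\qquad Q(X=1)=q=\frac1{2n\log n}.$$
Consider the models $g_0=1/2$ and $g_1(X)=(1+X)/2$. When $m=\hat m$, their risks differ by $q/4$. For these populations, define
$$F(p)=\mathrm E[T(g_1)-T(g_0)]-\frac q4=\sum_{j=0}^nc_j\binom njp^j(1-p)^{n-j},\qquad|c_j|\le3n^3,$$
where we have conditioned on the number $j$ of source observations with $X=1$. For $p\in[q,1/2]$ we have $w\le2$, so $|F(p)|\le2b$.

Given that no source observation has $X=1$, the data have the same law under $m=g_1$ as under $m=\hat m$. Properness under $m=g_1$, with $p\downarrow0$, therefore gives $c_0+q/4\le0$. Thus $|F(0)|\ge q/4$.

Let $\ell=(\log n)/n$. For complex $|z|\le4\ell$,
$$|F(z)|\le3n^3(1+8\ell)^n\le n^{12}.$$
Apply Lemma 2 to $[q,q+2\ell]$, with $s=q$, $K=n^{12}$ and $\beta=\max\{2b,n^{-2}\}$. Since $\sqrt{2q/\ell}=1/\log n$, we obtain $q/4\le e^{14}\beta$. For large $n$ this forces $b\ge e^{-14}q/8$, which completes part 1 of Theorem 4. ∎

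### A.7 Lower bound for the absolute loss and proof of Theorem 5

**Construction.** Fix $0<c\le1/4$, and take $\hat w=1$ and $\hat m=1/2+c$. Let $X$ be uniform on $[0,1]$ in the source. Divide $[0,1]$ into $4N$ equal cells, and partition these into four groups of $N$ cells. Define two models and a family of populations, indexed by $z\in[-1/2,1/2]$, as follows.

| Group | $g$ | $g'$ | $m$ | $w$ |
|---|---|---|---|---|
| $G_{11}$ | 1 | 1 | $1/2+2c$ | $1$ |
| $G_{10}$ | 1 | 0 | $1/2$ | $3/2$ |
| $G_{01}$ | 0 | 1 | $1/2$ | $1/2$ |
| $G_{00}$ | 0 | 0 | $1/2+z$ | $1$ |

For these models the Brier and absolute losses coincide, and $h_g=h_{g'}$. Let $T$ be uniformly bounded, let $b=b(T)$, and put
$$F(z)=\mathrm E[T(g')-T(g)].$$
This is a polynomial in $z$ that depends on the partition.

**Lemma 3.** *As $N\to\infty$ with $n$ and $n_0$ fixed, the average of $F(2c)$ over all partitions is at least $c/2-2b-o(1)$.*

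*Proof.* Set $z=2c$, choose the partition uniformly at random, and condition on $g$. Within each level set of $g$, the values of $g'$ label a uniformly random half of the cells by one. The conditional density of the data is the average, over these labels, of a product of $n+n_0$ factors. Each factor is at most $3/2$ and depends only on the label of the cell containing that observation.

Outside a set of covariate values of Lebesgue measure at most $(n+n_0)^2/N$, all observations lie in different cells. Their labels are then sampled without replacement, and are within $O((n+n_0)^2/N)$ in total variation of independent fair coins. For independent labels, the average of the product is the product of the averages.

Consequently, uniformly in $g$, the conditional law of the data is within $o(1)$ in total variation of its law under the populations with uniform source covariates and
$$m=\tfrac12+c=\hat m,\qquad w=\tfrac54\ \text{on }\{g=1\},\qquad w=\tfrac34\ \text{on }\{g=0\}.$$
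There the outcome model is correct, and the risk of $g$ is $\frac58(\frac12-c)+\frac38(\frac12+c)=\frac12-\frac c4$. Since $T$ is bounded, the average of $\mathrm E\,T(g)$ is at most $\frac12-\frac c4+b+o(1)$.

Conditioning on $g'$ instead gives $m=\hat m$, with $w=3/4$ on $\{g'=1\}$ and $w=5/4$ on $\{g'=0\}$. The average of $\mathrm E\,T(g')$ is therefore at least $\frac12+\frac c4-b-o(1)$. ∎

For $z\in[-1/2,0]$, both $g$ and $g'$ are Bayes models for the absolute loss. If $T$ is $\eta$-proper for that loss, then for every partition,
$$|F(z)|\le\eta\qquad(-1/2\le z\le0).\tag{11}$$
This does not depend on how the definition treats ties. For $z<0$, an arbitrarily small change of $m$ on $G_{10}\cup G_{01}$ makes either model the unique Bayes model, and expectations are continuous in that change.

**Proof of Theorem 5.** Take $c=1/4$. Since $b<1/16$, Lemma 3 gives a partition with $F(1/2)>0$. If $T$ were proper for the absolute loss, (11) would make the polynomial $F$ identically zero. This proves part 1.

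For part 2, take such a partition and $z=1/2$. Decrease $m$ slightly on $G_{10}$ and increase it slightly on $G_{01}$. Then $h_{g'}<h_g$ wherever the models differ. By continuity, $\mathrm E\,T(g')>\mathrm E\,T(g)$ still holds. ∎

**Lower bound in part 2 of Theorem 4.** Put
$$\Gamma=\min\{n,\log(1/\eta)\}\ge\log n,\qquad \ell=\frac1{12}\sqrt{\frac\Gamma n},\qquad c=\frac\ell{1600}.$$
Let $T$ be $\eta$-proper with $|T|\le n^3$. If $z=x+iy$ and $|z+\ell|\le2\ell$, then $|x|\le1/4$ and $|y|\le2\ell$. It follows that $|\frac12+z|+|\frac12-z|\le1+4y^2$. The density of one source observation, extended to complex $z$, thus has $L_1$ norm at most $1+y^2$. Hence
$$|F(z)|\le2n^3(1+y^2)^n\le2n^3e^{\Gamma/36}\le e^{4\Gamma}.$$

By (11), $|F|\le e^{-\Gamma}$ on $[-2\ell,0]$. Apply Lemma 2 with $s=2c$, so that $\sqrt{2s/\ell}=1/20$. For every partition,
$$|F(2c)|\le e^{-3\Gamma/4}\le n^{-3/4}.$$
Letting $N\to\infty$ in Lemma 3 gives $2b\ge c/2-n^{-3/4}$. Since $c\ge n^{-1/2}/19200$, we conclude that $b\ge c/8\asymp\sqrt{\Gamma/n}$ for large $n$. ∎
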